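\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mumin}{\mu_{\min}}

\begin{document}

\title{\bf Poisson-FOCuS under a varying background: sharp bounds on the number of curves, with application to the cost of burst detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satellites look for gamma ray bursts by comparing photon counts with a background rate that changes along the orbit. The Poisson-FOCuS algorithm makes this comparison over all window sizes, at a cost set by the number of curves it stores. Its existing analysis assumes a constant background, and gives about $\frac12\log T$ curves after $T$ observations. We find the sharp bounds for every background lying between two positive constants, however irregular. Averaged over time, the expected number of curves is $\frac12\log T+O(1)$. At individual times it can be larger: the worst case is $(0.8478\ldots+o(1))\log T$, and we identify the constant and a background attaining it. With a minimum burst intensity $\mumin$ close to one, where only boundedness was known, the long-run average is $\log\{1/(\mumin-1)\}+O(1)$. We also give a Poisson approximation to the number of curves, and an explicit bound that holds for every deterministic background.
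\end{abstract}

\section{Introduction}

Our motivation is the problem of budgeting memory and computation for a gamma ray burst (GRB) trigger on a small satellite. A GRB appears as an excess of photons over the background, with unknown duration and intensity. Traditional triggers test a geometric grid of window sizes, and lose power on bursts that fall between the grid values.

The Poisson-FOCuS algorithm of \citet{ward2022}, which builds on the Gaussian algorithm of \citet{romano2023}, tests all window sizes at once. It holds one likelihood curve for each start time that might still matter. \citet[Propositions 7 and 8]{ward2022} give two guarantees on the length of this list when the background is constant. Its expectation after $T$ observations is stated to lie between $\frac12\log T$ and $\frac12(\log T+1)$. If attention is limited to intensities above some $\mumin>1$, the expectation stays bounded, though the size of the bound is not determined.

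In orbit the background is never constant. The algorithm handles this easily, but the guarantees do not carry over. The first rests on the theorem of \citet{andersen1954} on convex minorants, which needs exchangeable increments and no ties. Counts with a varying mean are neither exchangeable nor continuous.

Later results on the number of candidates also rely on exchangeability. \citet{ward2024} extend the pruning to exponential families. They also reduce the number of curves that are evaluated, empirically to a constant, while the stored list is unchanged. \citet{pishchagina2023} count the candidates for independent and identically distributed continuous vectors. Ties are treated by \citet{abramson2011} for exchangeable walks and by \citet{mysliuk2026} for planar walks with identically distributed steps; in the latter's lattice example they change the expected number of edges only by a bounded amount. Unequal weights have long been studied in order restricted inference, through bounds and approximations \citep{robertson1982,robertson1983}. We know of no earlier sharp count for Poisson data with a varying background.

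This paper supplies one. For any background between two positive constants, the factor $\frac12$ survives on average over time (Theorem~\ref{thm:average}). It does not survive at every time. A background can be tuned so that ties between integer counts turn into extra curves, and the largest factor obtainable is exactly $0.8478\ldots$ (Theorem~\ref{thm:worst}). Both results are uniform in $\mumin$, so they also determine how the cost depends on this parameter.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:geometry} describes the geometry of the pruning. Section~\ref{sec:theory} states the bounds and compares them with the cost of a window grid. We close with a discussion. The bounds are proved in the Appendix.

\section{Modelling framework}\label{sec:model}

A \emph{background} is a deterministic sequence of positive numbers $\lambda(1),\lambda(2),\ldots$. With no burst present, the counts $X_t\sim\text{Poisson}(\lambda(t))$ are independent. We write $B_T=\sum_{t\le T}\lambda(t)$. The log-likelihood ratio for a burst of intensity $\mu>1$ on $[\tau,T]$ is the curve
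\[
C^{(T)}_\tau(\mu)=a^{(T)}_\tau\log\mu-b^{(T)}_\tau(\mu-1),\qquad
a^{(T)}_\tau=\sum_{t=\tau}^T X_t,\quad b^{(T)}_\tau=\sum_{t=\tau}^T\lambda(t).
\]
Fix $\mumin\ge1$, where $\mumin=1$ means that no minimum is imposed. Let $K_T$ be the number of curves that, for some $\mu>\mumin$, are positive and strictly above all the others. This is the length of the fully pruned list when the algorithm runs without stopping, and is the quantity analysed by \citet{ward2022}.

Put $\nu=(\mumin-1)/\log\mumin$, with $\nu=1$ if $\mumin=1$. Our bounds are expressed through
\[
\Lambda_T=\min\Big\{\log\frac{\nu}{\nu-1},\ \log\big(1+\sqrt{1+B_T}\big)\Big\},
\]
where the first term is infinite if $\nu=1$. Equivalently,
\[
\Lambda_T=\log(1+1/\delta),\qquad \delta=\max\{\nu-1,(1+B_T)^{-1/2}\}.
\]
For a background between two positive constants and $\mumin=1$, we have $\Lambda_T=\frac12\log T+O(1)$.

\section{Geometry of functional pruning}\label{sec:geometry}

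\subsection{Curves as faces}

Fix $T$ and measure time backwards in units of expected count:
\[
s_0=0,\qquad s_i=\lambda(T)+\cdots+\lambda(T-i+1),\quad 1\le i\le T.
\]
We may take $X_T+\cdots+X_{T-i+1}=N(s_i)$, where $N$ is a Poisson process of rate one on $[0,\infty)$. A background is then just a choice of bins for $N$.

Let $P_i=(s_i,N(s_i))$. A \emph{face} is a maximal linear piece of the least concave majorant of $P_0,\ldots,P_T$. It has an integer height $a$, a width $b$ and a slope $a/b$. Slopes decrease from left to right.

Dividing $C^{(T)}_{T-i+1}(\mu)$ by $\log\mu$ gives $N(s_i)-xs_i$, where $x=(\mu-1)/\log\mu$ increases with $\mu$. So this curve is kept exactly when $i$ is the unique maximiser of $N(s_i)-xs_i$ over $\{0,\ldots,T\}$ for some $x>\nu$. Therefore
\begin{equation}\label{eq:faces}
K_T=\text{the number of faces with slope greater than }\nu.
\end{equation}
This link between pruning and convex hulls is due to \citet{romano2023} and \citet{ward2022}.

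\subsection{Marginal faces}

We call a face \emph{marginal} if $0<a-b\le1$, so that its count exceeds the expected count by at most one photon.

To see why such faces matter, suppose first that all bins have width one. The integer walk $N(i)-i$ can attain a local maximum several times. The tied points are collinear, and cost nothing extra. If instead the widths increase slowly towards one, the same points lie on a strictly concave arc. When the slope of the arc fits between those of the neighbouring faces, each tie becomes a marginal face. A suitable background makes this happen with positive probability on every time scale.

\section{Theoretical evaluation}\label{sec:theory}

\subsection{Arbitrary background rate}

Our first result places no restriction on the background. It also shows that only marginal faces can raise the expected count much above $\Lambda_T$.

\begin{restatable}{proposition}{everybackground}\label{prop:every}
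For every background, every $T\ge1$ and every $\mumin\ge1$,
\[
\E K_T\le(1+e)\Lambda_T+15.
\]
Moreover, there is an absolute constant $c$ such that the expected number of non-marginal faces with slope greater than $\nu$ is at most $\Lambda_T+c$. If $\lambda(t)\ge l\ge1$ for all $t$, then $\E K_T\le(1+c/\sqrt l)\Lambda_T+c$.
\end{restatable}

In place of exchangeability, the proof measures the effect of one additional photon, and uses a correlation inequality to compare the binned process with the unbinned one. Relating the number of pieces of a monotone fit to its sensitivity to the data is an idea used for Gaussian regression by \citet{meyer2000}. \citet{soloff2024} use a related one-point argument for the concave majorant of an empirical distribution function.

\subsection{Average number of curves}

\begin{restatable}{theorem}{averagecurves}\label{thm:average}
Suppose $0<l\le\lambda(t)\le L$ for all $t$. Each $K_T$ can be coupled with a variable $\Pi_T\sim\text{\rm Poisson}(\Lambda_T)$ so that, for all $T\ge1$,
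\[
\E K_T\ge\Lambda_T-c\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\E|K_t-\Pi_t|\le c.
\]
If the background has period $p$, then also $\E|K_T-\Pi_T|\le cp$ for all $T$. The constant $c$ depends only on $l$ and $L$.
\end{restatable}

Since $\sum_{t\le T}\log(T/t)\le T$, it follows that, uniformly in $1\le\nu\le2$,
\begin{equation}\label{eq:average}
\frac1T\sum_{t=1}^T\E K_t=\frac12\log\min\{T,(\nu-1)^{-2}\}+O(1).
\end{equation}
When $\mumin=1$, the times at which $\E|K_T-\Pi_T|\le\Lambda_T^{1/4}$ have density one. Along them, $(K_T-\Lambda_T)/\sqrt{\Lambda_T}$ is asymptotically standard normal.

The case $p=1$ gives $\E K_T=\frac12\log T+O(1)$ for a constant background, with ties accounted for. The additive term has to depend on the rate, because every face counted contains a photon and so $\E K_T\le\lambda T$. In particular the interval stated by \citet{ward2022}, which was derived from a theorem for continuous increments, cannot hold exactly for all $\lambda$.

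\subsection{Worst-case number of curves}

The time average in Theorem~\ref{thm:average} cannot be removed. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
\[
\psi(y)=\phi(y)-y\{1-\Phi(y)\},\qquad \omega=\max_{y>0}y\psi(y),\qquad \kappa=1+4(e-1)\omega.
\]
The maximum is at $y_*\approx0.612$, giving $\omega\approx0.10123$ and $\kappa\approx1.6958$. Define a background with values in $[\frac12,1]$ by $\lambda^*(1)=1$ and
\[
\lambda^*(t)=\Big(1+\frac{y_*}{\sqrt{2^m+1-t}}\Big)^{-1},\qquad 2^{m-1}<t\le2^m,\quad m\ge1.
\]

\begin{restatable}{theorem}{worstcurves}\label{thm:worst}
Let $\eta>0$. If $0<l\le\lambda(t)\le L$ for all $t$, then for all $T\ge1$ and $\mumin\ge1$,
\[
\E K_T\le(\kappa+\eta)\Lambda_T+c(l,L,\eta).
\]
For the background $\lambda^*$, all $T$ that are powers of two and all $\mumin\ge1$,
\[
\E K_T\ge(\kappa-\eta)\Lambda_T-c(\eta).
\]
\end{restatable}

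Thus, with $\mumin=1$, the largest value of $\limsup_T\E K_T/\log T$ over backgrounds bounded away from zero and infinity is $\kappa/2=0.8478\ldots$. By the last part of Proposition~\ref{prop:every}, the excess over $\frac12$ fades as the expected count per bin grows.

\subsection{The role of the minimum intensity}

For $1<\mumin\le2$, equation~\eqref{eq:average} shows that the long-run average number of curves is $\log\{1/(\mumin-1)\}+O(1)$. As $\mumin\downarrow1$, the worst case is larger by the factor $\kappa$. For the value $\mumin=1.015$ considered by \citet{ward2022} we have $\Lambda_T\le4.91$. Proposition~\ref{prop:every} then bounds the expected number of curves by $34$, for all backgrounds and all times.

A minimum intensity also protects the list against errors in the assumed background.

\begin{restatable}{proposition}{biasedbackground}\label{prop:bias}
Suppose the algorithm uses an arbitrary background $\lambda(t)$, while the counts are independent Poisson variables with deterministic means $\theta(t)\lambda(t)$, where $0<\theta_-\le\theta(t)\le\theta_+<\nu$. Then, for all $T$,
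\[
\E K_T\le\frac{\theta_+}{\theta_-}\Big\{(1+e)\log\frac{\nu}{\nu-\theta_+}+15\Big\}.
\]
\end{restatable}

\subsection{Comparison with a window grid}

A grid of window sizes $1,2,4,\ldots$ uses $\log_2T+O(1)$ windows, and \citet{ward2022} observe that a curve and a window take similar work to update. For $\mumin=1$ and backgrounds between two positive constants, the leading terms are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Multiple of $\log T$ & Ratio to the grid\\
\hline
Windows in the grid & $1.443$ & $1$\\
Expected curves, time average & $0.500$ & $0.347$\\
Expected curves, worst background and time & $0.848$ & $0.588$\\
\hline
\end{tabular}
\end{center}

On this measure, the total cost of Poisson-FOCuS is asymptotically below half that of the grid for every such background. The expected cost of a single step can exceed one half, but asymptotically it stays below $59\%$.

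\section{Discussion}

We have determined the average and worst-case growth of the Poisson-FOCuS list when the background varies between two positive constants. Since the results count stored curves, they also describe the memory needed when the maxima are checked adaptively as in \citet{ward2024}.

Three limitations remain. The additive constants in Theorems~\ref{thm:average} and~\ref{thm:worst} are not explicit. For completely unrestricted backgrounds, we only know that the best multiple of $\Lambda_T$ lies between $\kappa$ and $1+e$. Finally, our backgrounds are deterministic. This covers rates predicted from the position of the satellite, but estimates formed by smoothing the monitored counts would need a separate analysis.

\begin{thebibliography}{99}

\bibitem[Abramson and Pitman(2011)]{abramson2011}
Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing} 20. arXiv:1011.3262.

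\bibitem[Andersen(1954)]{andersen1954}
Andersen, E. S. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica} 2.

\bibitem[Karlin and Rinott(1980)]{karlin1980}
Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. \emph{Journal of Multivariate Analysis} 10, 467--498.

\bibitem[Last and Penrose(2017)]{last2017}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Meyer and Woodroofe(2000)]{meyer2000}
Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics} 28, 1083--1104.

\bibitem[Mysliuk(2026)]{mysliuk2026}
Mysliuk, A. O. (2026). On the number of edges of the convex hull of a planar random walk without the general position assumption. arXiv:2612.14143.

\bibitem[Pishchagina et~al.(2023)]{pishchagina2023}
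Pishchagina, L., Romano, G., Fearnhead, P., Runge, V. and Rigaill, G. (2023). Online multivariate changepoint detection: leveraging links with computational geometry. arXiv:2311.01174.

\bibitem[Robertson and Wright(1982)]{robertson1982}
Robertson, T. and Wright, F. T. (1982). Bounds on mixtures of distributions arising in order restricted inference. \emph{Annals of Statistics} 10, 302--306.

\bibitem[Robertson and Wright(1983)]{robertson1983}
Robertson, T. and Wright, F. T. (1983). On approximation of the level probabilities and associated distributions in order restricted inference. \emph{Biometrika} 70, 597--606.

\bibitem[Romano et~al.(2023)]{romano2023}
Romano, G., Eckley, I., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. \emph{Journal of Machine Learning Research} 24. arXiv:2110.08205.

\bibitem[Soloff et~al.(2024)]{soloff2024}
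Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. \emph{Annals of Statistics} 52.

\bibitem[Tak\'acs(1967)]{takacs1967}
Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\bibitem[Ward et~al.(2022)]{ward2022}
Ward, K., Dilillo, G., Eckley, I. and Fearnhead, P. (2022). Poisson-FOCuS: an efficient online method for detecting count bursts with application to gamma ray burst detection. arXiv:2208.01494.

\bibitem[Ward et~al.(2024)]{ward2024}
Ward, K., Romano, G., Eckley, I. and Fearnhead, P. (2024). A constant-per-iteration likelihood ratio test for online changepoint detection for exponential family models. \emph{Statistics and Computing} 34. arXiv:2302.04743.

\end{thebibliography}

\appendix

\section{Poisson processes and barriers}

Throughout, $c$ is a finite constant that may change from line to line. It is absolute in Appendices A and B, and may depend on $l$ and $L$ afterwards. Further dependence is shown by subscripts. The arrival times of $N$ are $\Gamma_1<\Gamma_2<\cdots$.

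\subsection{Classical results}

\emph{Ballot theorem} \citep{takacs1967}. For $x,H>0$, let $A_{x,H}$ be the event that $N(s)<xs$ for all $0<s\le H$. Then
\begin{equation}\label{eq:ballot}
\Prob\{A_{x,H}\mid N(H)\}=\Big(1-\frac{N(H)}{xH}\Big)^+.
\end{equation}

\emph{First passage formula} \citep{takacs1967}. For $x\ge1$ and $z>0$, the first time at which $xs-N(s)=z$ is finite almost surely. For $n=0,1,\ldots$, it equals $s=(z+n)/x$ with probability $\frac{z}{xs}\Prob\{N(s)=n\}$.

\emph{Mecke formula} \citep{last2017}. If $\xi$ is a Poisson point process with intensity measure $\pi$ and $f\ge0$, then $\E\sum_{u\in\xi}f(u,\xi)=\int\E f(u,\xi\cup\{u\})\,\pi(du)$.

\emph{FKG inequality} \citep{karlin1980}. If a density $q$ on $\mathbb R^n$ satisfies $q(u\vee v)q(u\wedge v)\ge q(u)q(v)$, then increasing functions have nonnegative covariance under $q$.

We apply the last result to \emph{barrier events}, meaning events of the form $\{\Gamma_k>d_k,\ k\le n\}$. Examples are $A_{x,H}$ and finite intersections of events $\{N(s)\le h\}$. Given a barrier event $A$, the density of $(\Gamma_1,\ldots,\Gamma_n)$, for any large $n$, is proportional to $e^{-u_n}$ on a set closed under $\vee$ and $\wedge$. So the inequality applies. The indicator of a barrier event is increasing in the arrival times. Hence, for barrier events $A,A'$ and increasing $f$,
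\begin{equation}\label{eq:fkg}
\E(f\mid A)\le\E(f\mid A\cap A').
\end{equation}
We may take $f$ to be $\Gamma_1$, the indicator of a barrier event, or, by truncation, $-N(s)$.

Finally, put $G_H(x)=\E\{x-N(H)/H\}^+$. Its right derivative is $G_H'(x)=\Prob\{N(H)\le xH\}$. A telescoping sum gives $G_H(1)=\Prob\{N(H)=\lfloor H\rfloor\}$. With $m=\lfloor H\rfloor+1$, this is at least $e^{-m}m^m/m!\ge1/(e\sqrt m)$. Together with Jensen's inequality, we obtain
\begin{equation}\label{eq:G}
\max\{x-1,\ e^{-1}(1+H)^{-1/2}\}\le G_H(x)\le x,\qquad x\ge1.
\end{equation}

\subsection{Staying on one side of a line}

For $z>0$ and $x=1+\eps\in[1,2]$, define
\begin{align*}
W(z,x,H)&=\Prob\{N(s)<xs+z\text{ for all }s\le H\},\\
F(z,x,H)&=\Prob\{N(s)>xs-z\text{ for all }s\le H\}.
\end{align*}
Let $\gamma$ solve $(e^\gamma-1)/\gamma=x$, with $\gamma=0$ if $x=1$. Then $0\le\gamma\le2\eps$, and $\gamma\sim2\eps$ as $\eps\downarrow0$.

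\begin{lemma}\label{lem:line}
\begin{enumerate}
\item[(a)] $1-e^{-\gamma z}\le W(z,x,H)\le2(z+1)(\eps+H^{-1/2})$.
\item[(b)] $F(z,x,H)\le c\,3^z(1+H)^{-1/2}e^{-\eps^2H/4}$.
\item[(c)] If $H\to\infty$, $\eps\sqrt H\to y<\infty$ and $z\to z_0>0$, then $\sqrt H\,F(z,x,H)\to2z_0\psi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $x=1$. We may assume $z+1<\sqrt H$. Stop the martingale $z+1+s-N(s)$ when it leaves $[1,\sqrt H)$. Its stopped value lies in $[0,\sqrt H]$ and has mean $z+1$. So it exits at the top with probability at most $(z+1)/\sqrt H$. The mean exit time equals the variance of the stopped value, which is at most $(z+1)\sqrt H$. Markov's inequality gives $W(z,1,H)\le2(z+1)/\sqrt H$.

For $x>1$, let $\sigma$ be the first time that $N(s)-xs\ge z$, and let $\widetilde\Prob$ give $N$ the rate $e^\gamma$. The likelihood ratio up to time $s$ is $e^{\gamma\{N(s)-xs\}}$, so
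\[
1-W(z,x,H)=\widetilde\E\big[e^{-\gamma\{N(\sigma)-x\sigma\}};\ \sigma\le H\big].
\]
Since $z\le N(\sigma)-x\sigma\le z+1$, this gives the lower bound, and also $W\le\gamma(z+1)+\widetilde\Prob(\sigma>H)$. As $e^\gamma\ge x$, a change of time shows that the last probability is at most $W(z,1,H)$.

(b) The first passage formula gives
\[
F(z,x,H)=\sum_{s>H}\frac{z}{xs}\,x^z\,\Prob\{N(xs)=xs-z\}\,e^{-s(x\log x-\eps)},
\]
where $s$ runs over the points $(z+n)/x$. The probability is at most $c/\sqrt s$, and $x\log x-\eps\ge\eps^2/4$. Summing proves (b) for $H\ge1$, and the case $H<1$ is trivial.

(c) In the same sum $x^z\to1$ and $H(x\log x-\eps)\to y^2/2$. By Stirling's formula the probability is $\{1+o(1)\}/\sqrt{2\pi s}$, uniformly in $s>H$. With $s=Hr$, the Riemann sums give
\[
\sqrt H\,F(z,x,H)\to z_0\int_1^\infty r^{-3/2}\phi(y\sqrt r)\,dr=2z_0\psi(y).\qedhere
\]
\end{proof}

\subsection{Contacts with a barrier}

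The next lemma holds for every set of observation times, and is our substitute for exchangeability.

\begin{lemma}\label{lem:contact}
Let $D\subset(0,\infty)$ be finite, let $x\ge1$, and let $h(s)\ge\lceil xs\rceil-1$ be integers. Put $A=\{N(s)\le h(s),\ s\in D\}$. Call $s\in D$ a contact if $N(s)=h(s)$, and let $\zeta$ be the last contact, or $0$ if there is none.
\begin{enumerate}
\item[(a)] $\E(\zeta\mid A)\le G_H'(x)/G_H(x)$ for every $H\ge\max D$.
\item[(b)] $\Prob(\zeta\ge\ell\mid A)\le c/\sqrt\ell$ for every $\ell>0$.
\item[(c)] Given $A$, the probability of a contact with $h(s)\ge1$ is at most $e/(1+e)$.
\item[(d)] $\Prob\{N(s)<s,\ s\in D\mid N(s)\le s,\ s\in D\}\ge1/e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process obtained by adding an arrival at $s$ satisfies $A$ exactly when $N$ satisfies $A$ and $s>\zeta$. The Mecke formula therefore gives $\E[N(\ell);A]=\E[\ell-\zeta\wedge\ell;A]$. For $1\le y\le x$ and $H\ge\max D$ we have $A_{y,H}\subseteq A$, so by \eqref{eq:fkg},
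\begin{equation}\label{eq:key}
\E(\zeta\wedge\ell\mid A)=\E\{\ell-N(\ell)\mid A\}\le\E\{\ell-N(\ell)\mid A_{y,H}\}.
\end{equation}

(a) Take $y=x$ and $\ell=H$, and put $f(n)=(xH-n)^+$. By \eqref{eq:ballot}, the right side of \eqref{eq:key} equals
\[
\frac{\E[\{H-N(H)\}f(N(H))]}{\E f(N(H))}
=\frac{H\,\E[f(N(H))-f(N(H)+1)]}{H\,G_H(x)}\le\frac{G_H'(x)}{G_H(x)}.
\]

(b) We may assume $\ell\ge1$. Take $y=1$ and $H\ge\max(2\ell,\max D)$, and put $Z=\{\ell-N(\ell)\}^+$. By the Markov property at $\ell$, \eqref{eq:ballot}, Lemma~\ref{lem:line}(a) and \eqref{eq:G}, the right side of \eqref{eq:key} is at most
\[
\frac1{G_H(1)}\,\E\Big[Z\cdot\frac Z\ell\cdot\frac{2(Z+1)}{\sqrt{H-\ell}}\Big]\le c\sqrt\ell.
\]
Now apply Markov's inequality.

(c) Let $A'=\{N(s)\le(h(s)-1)^+,\ s\in D\}$. This is the part of $A$ with no contact of positive height. Deleting the first arrival maps $A$ into $A'$. The law of $(\Gamma_2,\Gamma_3,\ldots)$ has density $\Gamma_1$ with respect to the law of $(\Gamma_1,\Gamma_2,\ldots)$. Hence
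\begin{equation}\label{eq:delete}
\Prob(A)/\Prob(A')\le\E(\Gamma_1\mid A').
\end{equation}
Take an integer $n\ge\max D$ and let $\mathcal E_n=\{\Gamma_k>k,\ k\le n\}$. The same density and lack of memory give
\[
\E[\Gamma_1;\mathcal E_n]=\Prob(\Gamma_{k+1}>k,\ k\le n)=e\,\Prob(\mathcal E_{n+1}),
\]
so $\E(\Gamma_1\mid\mathcal E_n)\le e$.

The event $\{\Gamma_k>k+1,\ k\le n\}$ is contained in $A'$. Indeed, on this event $N(s)=k\ge1$ with $s\in D$ forces $s>k+1$, and so $k\le h(s)-1$. By \eqref{eq:fkg} and lack of memory,
\[
\E(\Gamma_1\mid A')\le1+\E(\Gamma_1\mid\mathcal E_n)\le1+e.
\]
With \eqref{eq:delete} this proves (c).

(d) Suppose first that $D$ consists of integers, and take $h(s)=s$. Then $A'=\{N(s)<s,\ s\in D\}$ contains $\mathcal E_n$. So \eqref{eq:fkg} and \eqref{eq:delete} give $\Prob(A'\mid A)\ge1/e$. At a non-integer point the strict and weak constraints agree. Adding such points to $D$ conditions on a further barrier event, and by \eqref{eq:fkg} cannot reduce the probability.
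\end{proof}

\section{Bounds for arbitrary backgrounds}

\everybackground*

\begin{proof}
The right ends of the faces with slope greater than $2$ have distinct heights $k\ge1$, and each satisfies $\Gamma_k<k/2$. By a Chernoff bound, their expected number is at most
\begin{equation}\label{eq:steep}
\sum_{k\ge1}(\sqrt e/2)^k<4.7.
\end{equation}
We may therefore assume $\nu<2$.

For $1\le y<2$, let $M(y)$ be the number of faces with slope in $(y,2]$. Each of these, except the first, has a predecessor with slope in the same range. Call it \emph{clear} if $(a+1)/b$ is at most the slope of that predecessor, and \emph{tight} otherwise.

\emph{Clear faces.} Let $i(x)$ be the first index maximising $N(s_i)-xs_i$. The event $\{i(x)=i\}$ is the intersection of two independent events. One is determined by $N$ on $[0,s_i]$. The other is the event $A$ of Lemma~\ref{lem:contact} for the process $N(s_i+\cdot)-N(s_i)$, with $D=\{s_j-s_i:j>i\}$ and $h(s)=\lfloor xs\rfloor$. Let $\zeta(x)$ be the last contact of this process for $i=i(x)$. Conditioning on $i(x)$ gives $\E\zeta(x)\le G_{B_T}'(x)/G_{B_T}(x)$.

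Suppose a clear face starts at $P_i$. For $a/b\le x<(a+1)/b$ we have $i(x)=i$ and $\lfloor xb\rfloor=a$, so $\zeta(x)\ge b$. This interval contributes at least one to $\int_y^2\zeta(x)\,dx$, and different clear faces give disjoint intervals. Hence
\begin{equation}\label{eq:clear}
\E(\text{number of clear faces})\le\log\frac{G_{B_T}(2)}{G_{B_T}(y)}.
\end{equation}

\emph{Tight faces.} Fix $i\ge1$ and condition on $N$ on $[0,s_i]$. Let $x$ be the least slope of a chord $P_jP_i$ with $j<i$, and suppose $x\in(y,2]$. Then $P_i$ ends a face, necessarily of slope $x$, exactly when the shifted process satisfies $A$ with $h(s)=\lceil xs\rceil-1$. If the next face is tight, then $a<xb<a+1$. So $b$ is a contact, with $h(b)=a\ge1$.

By Lemma~\ref{lem:contact}(c) and summation over $i$, the expected number of tight faces is at most $\frac e{1+e}\E M(y)$. Combining this with \eqref{eq:clear},
\begin{equation}\label{eq:M}
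\E M(y)\le(1+e)\Big\{1+\log\frac{G_{B_T}(2)}{G_{B_T}(y)}\Big\}.
\end{equation}
At $y=\nu$, \eqref{eq:G} bounds the logarithm by $\Lambda_T+\log(2e)$. The first claim follows, since $(1+e)(2+\log2)+4.7<15$.

\emph{The refinements.} A tight non-marginal face following a face of slope $x$ has $1<a-b<(x-1)b$. It therefore gives a contact beyond $1/(x-1)$. By Lemma~\ref{lem:contact}(b), this has conditional probability at most $c\sqrt{x-1}$. Group the values of $x-1$ dyadically and use \eqref{eq:M} and \eqref{eq:G}. The expected number of tight non-marginal faces is then at most
\[
c\sum_{m\ge0}2^{-m/2}\,\E M(1+2^{-m-1})\le c\sum_{m\ge0}2^{-m/2}(m+1)<\infty.
\]
With \eqref{eq:steep} and \eqref{eq:clear}, this proves the second claim. If all bins have width at least $l$, every tight face gives a contact at or beyond $l$. The expected number of tight faces is then at most $c\,\E M(\nu)/\sqrt l$, which proves the third.
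\end{proof}

\biasedbackground*

\begin{proof}
Rescale the horizontal axis in \eqref{eq:faces}, replacing $\lambda$ by $\theta_+\lambda$ and $\nu$ by $\nu/\theta_+>1$. The points become $(s_i,N(\tilde s_i))$, where
\[
(\theta_-/\theta_+)(s_j-s_i)\le\tilde s_j-\tilde s_i\le s_j-s_i,\qquad i<j.
\]
Repeat the previous proof with $D=\{\tilde s_j-\tilde s_i:j>i\}$, still computing the heights $h$ from $s_j-s_i$. The right-hand inequality preserves \eqref{eq:steep} and the hypothesis of Lemma~\ref{lem:contact}. A clear face now gives $\zeta(x)\ge b\,\theta_-/\theta_+$, so the bound \eqref{eq:clear} is multiplied by $\theta_+/\theta_-$. The bound on tight faces is unchanged, and the result follows.
\end{proof}

\section{Bounds on the average number of curves}

From now on $l\le\lambda(t)\le L$. We also assume $\nu<2$. Otherwise $\E K_T<4.7$ and $\Lambda_T\le\log2$, and both theorems are immediate.

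\subsection{Comparison with unbinned data}

By an \emph{unbinned face} we mean a face of the least concave majorant of $N$ on $[0,\infty)$. Let $\Pi_T$ be the number of unbinned faces with slope greater than $1+\delta$.

\begin{lemma}\label{lem:lower}
We have $\Pi_T\sim\text{\rm Poisson}(\Lambda_T)$ and $\E(\Pi_T-K_T)^+\le c$. For $n\ge1$ and $\eta>0$, the expected number of faces with slope greater than $\nu$ that span more than $n$ bins is at least $(1-\eta)\Lambda_T-c_{n,\eta}$.
\end{lemma}

\begin{proof}
We use Theorem 9 of \citet{abramson2011}. For an infinite random walk $(S_j)$ with independent, identically distributed, continuous increments of finite mean $m$, it says that the lengths and increments of the faces of the concave majorant form a Poisson process with intensity $j^{-1}\Prob(S_j\in du)$ on $u>jm$.

Apply this to $(-\Gamma_j)$ and exchange the axes. The heights $a\ge1$ and slopes $x>1$ of the unbinned faces then form a Poisson process with intensity $x^{-1}p_a(x)\,dx$, where
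\[
p_a(x)=\Prob\{N(a/x)=a\}\le a^{-1/2}.
\]
Letting $H\to\infty$ in \eqref{eq:ballot} shows that no slope exceeds $x$ with probability $1-1/x$. The mean number of such slopes is thus $\log\{x/(x-1)\}$, which gives the law of $\Pi_T$. Differentiating gives $\sum_ap_a(x)=1/(x-1)$. Differentiate once more, using $p_a'(x)=-a(x-1)x^{-2}p_a(x)$. With $\eps=x-1$ we obtain
\begin{equation}\label{eq:intensity}
\sum_a\frac{p_a(x)}x\le\frac1\eps,\qquad\sum_a\frac ax\cdot\frac{p_a(x)}x=\frac1{\eps^3}.
\end{equation}

For an unbinned face of slope $x=1+\eps$ and width $b$, put $r=\eps^{4/3}/4$. Call the face \emph{good} if
\begin{enumerate}
\item[(i)] $2\delta<\eps\le1$;
\item[(ii)] $b>8L/r$;
\item[(iii)] no unbinned face has slope in $(x-2r,x)$;
\item[(iv)] the face ends no later than $B_T$.
\end{enumerate}
Among the faces counted by $\Pi_T$, the expected number failing (i) is at most $2\log2$. Those satisfying (i) but failing (ii) have $a\le16L/r$, and so have expected number at most $c\int_0^1r^{-1/2}d\eps\le c$. By the Mecke formula, those satisfying (i) but failing (iii) have expected number at most $\int_0^1\eps^{-1}(4r/\eps)\,d\eps=3$.

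The right end of a face is at its own width plus the widths of all steeper faces. By Markov's inequality, the Mecke formula and \eqref{eq:intensity}, the expected number failing (iv) is at most
\[
\frac1{B_T}\int_\delta^\infty\Big(\frac1{\eps^3}+\frac1\eps\cdot\frac1{2\eps^2}\Big)d\eps=\frac3{4B_T\delta^2}\le c.
\]
So the expected number of faces counted by $\Pi_T$ that are not good is at most $c$.

Now define the convex functions
\[
m(y)=\max_{0\le i\le T}\{N(s_i)-ys_i\},\qquad m^*(y)=\max_{0\le s\le B_T}\{N(s)-ys\}.
\]
Rounding $s$ up to the next grid point gives $m^*(y)-yL\le m(y)\le m^*(y)$ for $y\ge0$. For a good face, evaluating at its two ends gives $m^*(x-r)+m^*(x+r)-2m^*(x)\ge br$. Hence
\[
m(x-r)+m(x+r)-2m(x)\ge br-2xL>4L.
\]
The derivative of $m$ jumps at the slope of each binned face, by the width of that face. The binned faces with slopes in $(x-r,x+r)$ therefore have total width greater than $4L/r$. By (i) and (iii), these intervals lie above $\nu$ and are disjoint for different good faces. Thus $K_T$ is at least the number of good faces, and $\E(\Pi_T-K_T)^+\le c$.

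For the last claim, discard the good faces with $r>\eta/n$, whose expected number is at most $c_{n,\eta}$. Each remaining interval contains either the slope of a face spanning more than $n$ bins, or the slopes of at least $4/(nr)\ge4/\eta$ faces. The second alternative occurs at most $\eta K_T/4$ times. Since $(1+e)/4<1$, Proposition~\ref{prop:every} completes the proof.
\end{proof}

\subsection{Counting marginal faces}

If $P_iP_j$ is a marginal face, its slope is $1+\eps_{ij}$, where $\eps_{ij}=(\lfloor b\rfloor+1)/b-1$ and $b=s_j-s_i$. This slope is not random. Define
\[
g(\eps,i)=\eps\,(i+1)^{-1/2}e^{-l\eps^2i/4}\quad\text{for }\nu-1<\eps\le1,
\]
and $g(\eps,i)=0$ otherwise. Uniformly in $\eps$,
\begin{equation}\label{eq:g}
\sum_{i\ge0}g(\eps,i)\le c,\qquad g(\eps,i)\le\frac c{i+1}\,e^{-l(\nu-1)^2i/8}.
\end{equation}

\begin{lemma}\label{lem:marginal}
For any set $\mathcal S$ of pairs $0\le i<j\le T$, the expected number of marginal faces $P_iP_j$ with $(i,j)\in\mathcal S$ and slope in $(\nu,2]$ is at most
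\[
c+c\sum_{(i,j)\in\mathcal S}(j-i)^{-3/2}g(\eps_{ij},i).
\]
\end{lemma}

\begin{proof}
Fix a pair with $x=1+\eps_{ij}\in(\nu,2]$. For $P_iP_j$ to be a marginal face, three independent events must occur.

First, the points before $P_i$ lie on or below the line of slope $x$ through $P_i$. Reverse time at $s_i$ and round down to the grid. This shows that the probability is at most $F(2L,x,s_i)$.

Second, the points after $P_j$ lie on or below the line of slope $x$ through $P_j$. Rounding up to the grid, the probability is at most $W(2L,x,B_T-s_j)$.

Third, the increment over $[s_i,s_j]$ equals $xb$, and the intermediate points lie on or below the chord. This implies $N(s_i+s)-N(s_i)<x(s+L)$ for $0\le s\le b$. Place an empty interval of length $L$ in front of this piece of the process, at a cost of a factor $e^{-L}$. By \eqref{eq:ballot}, the probability of the third event is at most
\[
e^L\frac L{b+L}\,\Prob\{N(b+L)=xb\}\le c(j-i)^{-3/2}.
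\]

By Lemma~\ref{lem:line}, the product of the three bounds is at most
\[
c(j-i)^{-3/2}\big\{g(\eps_{ij},i)+(i+1)^{-1/2}(T-j+1)^{-1/2}\big\}.
\]
For each value of $j-i$, the sum over $i$ of the second term in braces is bounded by an absolute constant. This proves the lemma.
\end{proof}

\averagecurves*

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower}. Put
\[
\rho_T=\sum_{0\le i<j\le T}(j-i)^{-3/2}g(\eps_{ij},i).
\]
Proposition~\ref{prop:every}, \eqref{eq:steep} and Lemma~\ref{lem:marginal} give $\E K_T\le\Lambda_T+c+c\rho_T$. Therefore
\[
\E|K_T-\Pi_T|=\E K_T-\Lambda_T+2\,\E(\Pi_T-K_T)^+\le c+c\rho_T.
\]
The number $\eps_{ij}$ depends only on the $m=j-i$ bins that end at time $u=T-i$. Write it as $\eps(u,m)$. As $T$ advances, this number stays fixed while $i$ increases. By \eqref{eq:g},
\[
\sum_{t=1}^T\rho_t\le\sum_{u=1}^T\sum_{m=1}^um^{-3/2}\sum_{i\ge0}g\{\eps(u,m),i\}\le cT.
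\]
If the background has period $p$, then $\eps(u,m)$ takes at most $p$ values for each $m$, and \eqref{eq:g} gives $\rho_T\le cp$.
\end{proof}

\section{Derivation of the worst-case constant}

Divide the bins into blocks of $n$, so that block $k\ge0$ contains the points $P_{kn},\ldots,P_{(k+1)n}$. For a given block, let $w$ be its total width, and define
\[
Y_j=N(s_{kn+j})-s_{kn+j},\qquad U=\max_{0\le j\le n}Y_j-Y_0,\qquad V=\max_{0\le j\le n}Y_j-Y_n.
\]
Let $R+1$ be the number of indices at which the maximum is attained. The law of $(U,V,R)$ depends only on the $n$ bin widths.

\subsection{Ties within a block}

\begin{lemma}\label{lem:ties}
Fix $z\ge0$. As $n\to\infty$, uniformly over bin widths in $[l,L]$,
\[
\E[(U+z)(V+z)R]\le\Big\{\frac{e-1}2+o(1)\Big\}w.
\]
If all widths equal one, then $\E[UVR]\sim(e-1)n/2$.
\end{lemma}

\begin{proof}
Fix $j$ and condition on $Y_0,\ldots,Y_j$, with $Y_j$ a maximum of these. In terms of the process shifted to this point and the set $D$ of remaining grid points in the block, $j$ is a maximiser when $A=\{N(s)\le s,\ s\in D\}$ holds. It is the last maximiser when $A'=\{N(s)<s,\ s\in D\}$ holds.

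On $A$, the value of $U$ is fixed by the conditioning, and $V=Y_j-Y_n$ is increasing in the arrival times. By \eqref{eq:fkg} and Lemma~\ref{lem:contact}(d), $\E[V+z;A]\le e\,\E[V+z;A']$. Multiply by $U+z$, take expectations and sum over $j$. Exactly one index is the last maximiser, so
\[
\E[(U+z)(V+z)(R+1)]\le e\,\E[(U+z)(V+z)].
\]
Both $U$ and $V$ can only increase if the maximum is taken over the whole interval covered by the block. Let $\beta$ be a Brownian motion on $[0,1]$, with maximum $\bar\beta$. Donsker's theorem, with uniform integrability from Doob's $L^4$ inequality, gives
\[
\E[(U+z)(V+z)]\le\{\E[\bar\beta(\bar\beta-\beta_1)]+o(1)\}w.
\]
Each of $\bar\beta$, $\bar\beta-\beta_1$ and their difference $\beta_1$ has second moment one. The expectation on the right is therefore $\frac12$, proving the first claim.

For unit widths, write $S_j=N(j)-j$ and define
\begin{gather*}
u_m=\E[S_m;\ S_1,\ldots,S_m\ge0],\\
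v_m=\E[-S_m;\ S_1,\ldots,S_m\le0],\qquad v_m'=\E[-S_m;\ S_1,\ldots,S_m<0].
\end{gather*}
Summing over maximisers other than the last, and reversing the steps before each, gives
\[
\E[UVR]=\sum_{j=0}^nu_j(v_{n-j}-v_{n-j}').
\]
The walk is recurrent and first becomes negative at $-1$. By optional stopping, $u_m$ is the probability that it has done so by time $m$, so $u_m\to1$.

The event $\{S_1,\ldots,S_m<0\}$ equals $A_{1,m}$. So \eqref{eq:ballot} gives $v_m'=\E[\{(-S_m)^+\}^2]/m\to\frac12$. This event requires an empty first bin, and hence
\[
v_{m+1}'=e^{-1}\{v_m+\Prob(S_1,\ldots,S_m\le0)\}.
\]
The probability tends to zero, so $v_m\to e/2$. The second claim follows.
\end{proof}

\subsection{From blocks to the whole list}

A \emph{local face} is a face of the concave majorant of the points in one block. Any face contained in a block is a local face of that block.

Condition on the counts in block $k\ge1$, and put $S=s_{kn}$ and $H=B_T-s_{(k+1)n}$. Consider a local face of slope $x=1+\eps\in(1,2]$. Suppose its line passes at height $u$ above the first point of the block and $v$ above the last. The increments on the two sides of the block are independent. Rounding as in Lemma~\ref{lem:marginal}, the conditional probability $q$ that it is a face satisfies
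\begin{equation}\label{eq:upperq}
q\le F(u+2L,x,S)\,W(v+2L,x,H).
\end{equation}
It is certainly a face if the whole path outside the block stays strictly below its line. So if $u,v>0$, Lemma~\ref{lem:line}(a) gives
\begin{equation}\label{eq:lowerq}
q\ge F(u,x,S)\,(1-e^{-\gamma v}).
\end{equation}

\worstcurves*

\begin{proof}
Put $\chi=2(e-1)\omega$, so that $\kappa=1+2\chi$, and put $I=\min(\delta^{-2},T/2)$. Since $1\le\delta^{-2}\le1+LT$,
\begin{equation}\label{eq:I}
|\log I-2\Lambda_T|\le c.
\end{equation}
It suffices to prove both bounds with a fixed multiple of $\eta$ in place of $\eta$. We will choose $n$ depending only on $l$, $L$ and $\eta$. We may assume $I\ge3n$, since otherwise $\Lambda_T$ and $\E K_T$ are at most $c_n$.

\emph{Upper bound.} By Proposition~\ref{prop:every} and \eqref{eq:steep}, it remains to count the marginal faces $P_iP_j$ with slope in $(\nu,2]$.

We have $I\ge\min\{(\nu-1)^{-2},lT,T/2\}$. By Lemma~\ref{lem:marginal} and \eqref{eq:g}, those with $i>I$ have expected number at most $c$. By the same bounds, those with $i\le I$ that are not contained in a block have expected number at most
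\begin{equation}\label{eq:straddle}
c_n+c\sum_{1\le k\le I/n}\frac1{kn}\sum_{d=1}^nd^{-1/2}\le c_n+cn^{-1/2}\log I.
\end{equation}
Here $d$ is the distance from $i$ to the end of its block. Block $0$ contains at most $n$ faces.

Now let $1\le k\le I/n$, so that $H\ge lT/4$, and put $z=2L+1$. Both $u$ and $v$ are at most $2nL$ plus the total count in the block. By \eqref{eq:upperq} and Lemma~\ref{lem:line}, the expected number of faces in block $k$ with slope in $(1,2]$ is at most $J_k+c_n(kT)^{-1/2}$, where
\[
J_k=\E\sum2\eps(v+z)F(u+z,x,S)
\]
and the sum is over local faces with slope in $(1,2]$. The terms $c_n(kT)^{-1/2}$ add up to at most $c_n$.

Fix $n$. Take any sequence of blocks, from any admissible backgrounds, along which $k\to\infty$ and the $n$ bin widths converge. We claim that
\begin{equation}\label{eq:claim}
\limsup SJ_k\le4\omega\,\E[(U+z)(V+z)R],
\end{equation}
where the right side is computed at the limiting widths.

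To prove this, fix the counts $(m_1,\ldots,m_n)$ in the block. Their probability converges, and is at most $\prod_jL^{m_j}/m_j!$. By Lemma~\ref{lem:line}(b), $S$ times the sum over local faces is at most $c_n4^{m_1+\cdots+m_n}$. The product of these bounds is summable. By the reverse Fatou lemma we may therefore treat each vector of counts separately.

From any subsequence, extract a further one on which the local faces in the sum have fixed indices, and each has $\eps\sqrt S\to y\in[0,\infty]$. If $y=\infty$, then $S$ times its term tends to zero, by Lemma~\ref{lem:line}(b). If $y<\infty$, its slope tends to one. Both its ends then maximise $Y_j$ at the limiting widths, and $u\to U$, $v\to V$. By Lemma~\ref{lem:line}(c), $S$ times its term tends to
\[
4y\psi(y)(U+z)(V+z)\le4\omega(U+z)(V+z).
\]
At most $R$ local faces have both ends among the $R+1$ maximisers. This proves \eqref{eq:claim}.

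By Lemma~\ref{lem:ties}, choose $n$ so that the right side of \eqref{eq:claim} is at most $(\chi+\eta)w$ for all widths, and so that $cn^{-1/2}\le\eta$ in \eqref{eq:straddle}. Since $[l,L]^n$ is compact, there is $k_0=k_0(l,L,\eta)$ such that $J_k\le(\chi+2\eta)w/S$ for $k\ge k_0$. Also
\[
w/S\le\log(s_{(k+1)n}/s_{kn})+c/k^2.
\]
Summing over $k$ and collecting terms gives
\[
\E K_T\le\Lambda_T+(\chi+3\eta)\log I+c_\eta.
\]
The upper bound follows from \eqref{eq:I}.

\emph{Lower bound.} Take the background $\lambda^*$, with $l=\frac12$ and $L=1$, and let $T$ be a power of two. Then
\[
s_j-s_{j-1}=(1+y_*/\sqrt j)^{-1},\qquad1\le j\le T/2.
\]
These widths do not depend on $T$, and the points $(s_j,j)$ are the vertices of a strictly concave polygon. For fixed $n$, as $k\to\infty$, the widths in block $k$ tend to one and $S\sim kn$.

Fix the counts in the block, compute $U,V,R$ with unit widths, and suppose $U,V>0$. The $R+1$ indices that maximise $N(s_j)-j$ within the block give points on a vertical translate of the polygon. All other points of the block are at least one unit below that translate. Within the block, the polygon approaches a line of slope one. So for all large $k$, each of the $R$ pairs of consecutive maximisers spans a local face.

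The slopes $1+\eps$ of these local faces satisfy
\begin{equation}\label{eq:slopes}
\frac{y_*}{\sqrt{(k+1)n}}\le\eps\le\frac{y_*}{\sqrt{kn}}.
\end{equation}
Thus $\eps\sqrt S\to y_*$, $u\to U$ and $v\to V$. By Lemma~\ref{lem:line}(c), $kn$ times the right side of \eqref{eq:lowerq} tends to
\[
2U\psi(y_*)\cdot2y_*V=4\omega UV.
\]

Let $Z_k$ count the faces in block $k$ whose slopes satisfy \eqref{eq:slopes}. The bound \eqref{eq:lowerq} does not involve $T$. Fatou's lemma over the vectors of counts therefore gives
\[
\liminf_{k\to\infty}\ \inf_T\ kn\,\E Z_k\ge4\omega\,\E[UVR],
\]
where the infimum is over powers of two with $T\ge2(k+1)n$, and the right side is computed with unit widths. By Lemma~\ref{lem:ties}, we can choose $n$ and then $k_0$, depending only on $\eta$, so that $\E Z_k\ge(\chi-\eta)/k$ for all $k\ge k_0$ and all such $T$.

If $(k+1)n\le I/3$, then \eqref{eq:slopes} and $y_*^2>1/3$ give $\eps>\delta\ge\nu-1$. The faces counted by $Z_k$ are then counted by $K_T$. They span at most $n$ bins, so they are distinct from the longer faces counted in Lemma~\ref{lem:lower}. Adding the two contributions gives
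\[
\E K_T\ge(1-\eta)\Lambda_T+(\chi-\eta)\log I-c_\eta,
\]
and \eqref{eq:I} completes the proof.
\end{proof}

\end{document}
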